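# A Formula for the Critical Objective Size and Optimal Lower Bounds on the Calmness Modulus in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the calmness modulus of the argmin mapping of a linear program, under perturbations of all coefficients, depends on the norm of the objective vector. We assume the Slater condition and a nonzero objective, but not uniqueness of the optimal solution. We give a point-based formula for the critical objective size, a question left open by Cánovas, Henrion, Parra and Toledo (2016). For strictly convex norms the formula reduces to finitely many convex programs. We then strictly improve their lower bound on the modulus whenever the critical size is exceeded. In every dimension $n\ge2$ and at any nonzero solution, the new bounds are the best that depend continuously on the same quantities. For $n\ge4$ and a nonzero solution, we characterize all pointwise limits of the modulus as a function of the objective size, both with and without uniqueness.

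**Keywords** Calmness modulus · Critical objective size · Linear programming · Full perturbations

**Mathematics Subject Classification (2010)** 90C31 · 49J53 · 49K40 · 90C05

## 1 Introduction

Rescaling the objective of a linear program leaves its solutions unchanged, but it may change how fast they move when all the data are perturbed. This paper determines the objective size at which this effect begins and how strong it can be.

For a finite index set $T$, consider
$$LP(c,a,b):\qquad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\ \ t\in T,$$
where $x\in\mathbb R^n$ and the prime denotes transposition. Let $\mathcal S(c,a,b)$ be its optimal set. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and parameters are measured by
$$\|(c,a,b)\|:=\max\{\|c\|_*,\ \|a_t\|_*,\ |b_t| : t\in T\}.$$
The *calmness modulus* $\operatorname{clm}\mathcal S(\bar p,\bar x)$ is the infimum of the constants $k\ge0$ such that $d(x,\mathcal S(\bar p))\le k\|p-\bar p\|$ for all $(p,x)$ near $(\bar p,\bar x)$ with $x\in\mathcal S(p)$.

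**Assumptions** Throughout, $\bar p=(\bar c,\bar a,\bar b)$ and $\bar x$ satisfy:

- $\bar x\in\mathcal S(\bar p)$ and $\bar c\ne0$;
- the Slater condition holds, that is, some $\hat x$ satisfies $\bar a_t'\hat x<\bar b_t$ for all $t\in T$.

Put $R:=\|\bar x\|$, $e:=\bar c/\|\bar c\|_*$ and $p_s:=(se,\bar a,\bar b)$. We call
$$M(s):=\operatorname{clm}\mathcal S(p_s,\bar x),\qquad s>0,$$
the *profile* of the problem at $\bar x$.

The closest earlier results assume $\mathcal S(\bar p)=\{\bar x\}$. Cánovas, Hantoute, Parra and Toledo [3, Theorem 4.2(i)] proved that $M(s)\le(1+R)\kappa$, where $\kappa$ is the modulus under perturbations of $(c,b)$ only. Cánovas, Henrion, Parra and Toledo [5] showed that equality holds exactly when $s$ does not exceed a threshold $\tau$, which they named the *critical objective size*. They also obtained [5, Theorem 5.1]
$$M(s)\ge(1+R)\,\kappa\,\min\{1,\tau/s\},\tag{1}$$
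and posed the problem of expressing $\tau$ through the nominal data.

We define $\kappa$ and $\tau$ without uniqueness in Section 2, and prove the following under the Assumptions.

1. For every norm, $1/\tau$ is the minimum of an explicit function over an explicit finite union of polyhedra (Theorem 4.1). For strictly convex norms, finitely many points suffice. For the Euclidean norm, a finite $\tau$ is obtained from the data by arithmetic operations and square roots (Proposition 4.1).

2. One has
$$M(s)\ge\kappa\,\bigl(1+R\min\{1,\tau/s\}\bigr),\tag{2}$$
and, if $\bar x$ is the only solution, also $M(s)\ge(1+R)/\tau$ (Corollary 5.1). For $s>\tau$, bound (2) exceeds (1) by $\kappa(1-\tau/s)$. For $n\ge2$ and $\bar x\neq0$, these bounds are optimal among those depending continuously on $(\kappa,\tau,s)$ (Corollary 6.1).

3. For $n\ge4$, any norm and any $\bar x\ne0$, the inequalities of Theorem 5.1 describe exactly the pointwise limits of profiles, both in general and under uniqueness (Theorem 6.1).

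For calmness moduli under perturbations of $(c,b)$ see [4, 6], and for the Hoffman constant of the argmin mapping under right-hand side perturbations see [1]. Full perturbations of feasible sets are treated in [2, 7], where the factor $1+R$ also appears. Our working tool is a linearization of the Karush–Kuhn–Tucker (KKT) conditions. This is a standard device of sensitivity analysis (see [8, 9, 11]), and we claim no novelty for it. Perturbing the rows along a functional that norms the solution is an idea taken from the proof of [5, Theorem 4.1].

Section 2 fixes the notation and Section 3 contains the linearization. Section 4 computes $\tau$, Section 5 proves the lower bounds, and Section 6 shows that they cannot be improved. Section 7 gathers the conclusions.

## 2 Preliminaries

We write $\mathbb B_*$ for the dual unit ball and $d_*$ for the dual distance. Fix $u$ with $\|u\|_*=1$ and $u'\bar x=R$. Let $T_0$ be the set of active indices at $\bar x$. For $E\subset T_0$ put
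$$\Lambda_E:=\Big\{\lambda\in\mathbb R^E_+ : e+\sum_{t\in E}\lambda_t\bar a_t=0\Big\},\qquad \mathcal E:=\{E\subset T_0:\Lambda_E\ne\emptyset\}.$$
Multipliers are extended by zero when convenient. Since $\bar a_t'(\hat x-\bar x)<0$ on $T_0$, each $\Lambda_E$ is a polytope.

Let $\mathcal D$ be the family of minimal members of $\mathcal E$, which are the minimal KKT index sets of [5]. For $D\in\mathcal D$, the set $\Lambda_D$ consists of one vector $\lambda^D$, and its entries are positive. The vertices of $\Lambda_E$ are the $\lambda^D$ with $D\in\mathcal D$ and $D\subset E$.

Consider the cone
$$C:=\{h: e'h=0,\ \bar a_t'h\le0\ \ (t\in T_0)\}.$$
The set $\mathcal S(\bar p)$ is contained in $\bar x+C$ and coincides with it near $\bar x$. Hence $\bar x$ is the only solution if and only if $C=\{0\}$. Note that $d(h,C)\ge|e'h|$ for all $h$.

For $E\in\mathcal E$ define
$$P_E:=\{h:\bar a_t'h\le1\ \ (t\in T_0),\ \ \bar a_t'h\ge-1\ \ (t\in E)\},\qquad P:=\bigcup_{E\in\mathcal E}P_E=\bigcup_{D\in\mathcal D}P_D .$$
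Every recession direction $y$ of $P_E$ satisfies $\bar a_t'y=0$ on $E$, and therefore belongs to $C$. Write $P_E$ as the sum of a polytope $Q_E\subset P_E$ and its recession cone, and let $Q:=\bigcup_{E\in\mathcal E}Q_E$. Adding an element of $C$ does not increase $d(\cdot,C)$, so the maxima
$$\kappa:=\max_{h\in P}d(h,C),\qquad \chi:=\max_{h\in P}|e'h|$$
exist, and $0<\chi\le\kappa$. We set
$$\tau:=\sup\{s>0: M(s)=(1+R)\kappa\}.$$

*Remark 2.1* Suppose that $C=\{0\}$. Then $P_D$ is the polar of $C_D:=\operatorname{conv}\{\bar a_t,\ t\in T_0;\ -\bar a_t,\ t\in D\}$, so that $\kappa=\max_{D\in\mathcal D}1/d_*(0,\operatorname{bd}C_D)$. Thus $(1+R)\kappa$ is the upper bound in [5, Corollary 3.1], and $\tau$ is the quantity in [5, Definition 5.1].

We also need the mutually dual cones
$$K_E:=\operatorname{cone}\{\bar a_t: t\in E\}+\mathbb Re,\qquad Z_E:=\{z: e'z=0,\ \bar a_t'z\ge0\ \ (t\in E)\}.$$
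The minimax theorem [12, Corollary 37.3.2] allows us to interchange inf and sup for a bilinear function on two nonempty closed convex sets, one of which is bounded. It gives
$$d_*(-w,K_E)=\max\{w'z: z\in Z_E,\ \|z\|\le1\}.\tag{3}$$

Finally, we use Hoffman's lemma [10]. For a fixed matrix $A$ there is a constant $k_A$ such that $d(h,\{v:Av\le\beta\})\le k_A\|(Ah-\beta)_+\|_\infty$ for all $h$, whenever the system $Av\le\beta$ is consistent. The set of such $\beta$ is polyhedral, hence closed.

## 3 First-Order Displacements

**Definition 3.1** An *$s$-certificate* for $h\in\mathbb R^n$ consists of $E\in\mathcal E$, $\lambda\in\Lambda_E$ and vectors $\alpha_t\in\mathbb B_*$, $t\in E$, such that
$$\bar a_t'h\le1+R\qquad(t\in T_0),\tag{4}$$
$$|\bar a_t'h+\alpha_t'\bar x|\le1\qquad(t\in E),\tag{5}$$
$$\sum_{t\in E}\lambda_t\alpha_t'z\le\|z\|/s\qquad(z\in Z_E).\tag{6}$$
We denote by $H_s$ the set of vectors having an $s$-certificate.

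Conditions (4) and (5) imply $h\in(1+R)P_E$. The set $H_s$ shrinks as $s$ grows, and it is closed because certificates range over a compact set.

**Lemma 3.1** *For all $s>0$ we have $M(s)=\max_{h\in H_s}d(h,C)$. The maximum is attained in $(1+R)Q$. In particular, $M(s)\le(1+R)\kappa$.*

*Proof* Let $h$ have the $s$-certificate $(E,\lambda,\alpha)$. Write $h=q+y$, with $q\in(1+R)Q_E$ and $y$ a recession direction of $P_E$. Then $q$ has the same certificate, and $d(q,C)\ge d(h,C)$. Hence the maximum is attained on the compact set $H_s\cap(1+R)Q$.

Next we show that $M(s)\ge d(h,C)$. By (3) and (6), there are $\gamma\in\mathbb B_*$, $\mu\in\mathbb R^E_+$ and $\nu\in\mathbb R$ with
$$-\sum_{t\in E}\lambda_t\alpha_t=\gamma/s+\sum_{t\in E}\mu_t\bar a_t+\nu e .$$
For small $\varepsilon>0$ put $x^\varepsilon:=\bar x+\varepsilon h$ and $\lambda^\varepsilon:=(1-\varepsilon\nu)\lambda+\varepsilon\mu\ge0$. Leave the inactive constraints unchanged, and set
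$$\begin{aligned}a_t^\varepsilon&:=\bar a_t+\varepsilon\alpha_t,& b_t^\varepsilon&:=(a_t^\varepsilon)'x^\varepsilon&&(t\in E),\\ a_t^\varepsilon&:=\bar a_t-\varepsilon u,& b_t^\varepsilon&:=\max\{\bar b_t,(a_t^\varepsilon)'x^\varepsilon\}&&(t\in T_0\setminus E),\end{aligned}$$
$$c^\varepsilon:=-s\sum_{t\in E}\lambda_t^\varepsilon a_t^\varepsilon=se+\varepsilon\gamma+O(\varepsilon^2).$$
The point $x^\varepsilon$ satisfies the KKT conditions for $p^\varepsilon:=(c^\varepsilon,a^\varepsilon,b^\varepsilon)$. By (4) and (5), $\|p^\varepsilon-p_s\|\le\varepsilon+O(\varepsilon^2)$. Since $d(x^\varepsilon,\mathcal S(p_s))\ge\varepsilon\,d(h,C)$, the inequality follows.

For the converse, take $(p^r,x^r)\to(p_s,\bar x)$ with $x^r\in\mathcal S(p^r)$, $\varepsilon_r:=\|p^r-p_s\|>0$ and $d(x^r,\mathcal S(p_s))/\varepsilon_r\to M(s)$. Write $p^r=p_s+\varepsilon_r(\gamma^r,\alpha^r,\beta^r)$. Along a subsequence, $(\gamma^r,\alpha^r,\beta^r)\to(\gamma,\alpha,\beta)$, and the active set of $x^r$ in the perturbed problem is a fixed $E\subset T_0$. The KKT conditions provide $\lambda^r\in\mathbb R_+^E$ with
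$$e+\sum_{t\in E}\lambda^r_t\bar a_t+\varepsilon_r\Big(\gamma^r/s+\sum_{t\in E}\lambda_t^r\alpha_t^r\Big)=0 .$$
Multiplying by $\hat x-\bar x$ shows that $(\lambda^r)$ is bounded, so we may assume that $\lambda^r\to\lambda\in\Lambda_E$. The vector in parentheses lies in the closed cone $-K_E$. Passing to the limit and using (3), we obtain (6).

The vector $h^r:=(x^r-\bar x)/\varepsilon_r$ satisfies $\bar a_t'h^r\le\beta_t^r-(\alpha_t^r)'x^r$ on $T_0$, with equality on $E$. These right-hand sides converge to $\beta_t-\alpha_t'\bar x$. The limit system is therefore consistent, and by Hoffman's lemma it has solutions $\tilde h^r$ with $\|\tilde h^r-h^r\|\to0$. Each $\tilde h^r$ has the certificate $(E,\lambda,\alpha)$. For large $r$,
$$d(x^r,\mathcal S(p_s))/\varepsilon_r=d(h^r,C)=d(\tilde h^r,C)+o(1),$$
which completes the proof. □

## 4 A Formula for the Critical Objective Size

For $\rho\in[-1,1]$ let
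$$A(\rho):=\{\alpha\in\mathbb B_*:|(1+R)\rho+\alpha'\bar x|\le1\},\qquad \phi(\rho,z):=\min_{\alpha\in A(\rho)}\alpha'z .$$
The set $A(\rho)$ is compact and convex, and it contains $-\rho u$. For $h\in P$ put $E(h):=\{t\in T_0:\bar a_t'h\ge-1\}\in\mathcal E$ and
$$\theta(h):=\max_{\substack{z\in Z_{E(h)}\\ \|z\|\le1}}\ \ \min_{\substack{D\in\mathcal D\\ D\subset E(h)}}\ \ \sum_{t\in D}\lambda_t^D\,\phi(\bar a_t'h,z).\tag{7}$$

Let $W(h)$ be the set of sums $\sum_{t\in E(h)}w_t$ for which some $\lambda\in\Lambda_{E(h)}$ satisfies
$$\|w_t\|_*\le\lambda_t,\qquad |(1+R)\lambda_t\,\bar a_t'h+w_t'\bar x|\le\lambda_t\qquad(t\in E(h)).$$
This set is compact and convex. It consists of the sums $\sum_t\lambda_t\alpha_t$ with $\lambda\in\Lambda_{E(h)}$ and $\alpha_t\in A(\bar a_t'h)$.

**Lemma 4.1** *For $h\in P$, the number $\theta(h)$ is the value of a convex program:*
$$\theta(h)=\min_{w\in W(h)}d_*(-w,K_{E(h)})\le|e'h|.\tag{8}$$
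*Moreover, $(1+R)h\in H_s$ if and only if $\theta(h)\le1/s$.*

*Proof* For fixed $z$,
$$\min_{w\in W(h)}w'z=\min_{\lambda\in\Lambda_{E(h)}}\sum_t\lambda_t\,\phi(\bar a_t'h,z),$$
and the last minimum is attained at a vertex $\lambda^D$. The equality in (8) now follows from the minimax theorem and (3). The choice $\alpha_t=-(\bar a_t'h)u$ gives $(e'h)u\in W(h)$, which proves the inequality.

The index set of any certificate for $(1+R)h$ is contained in $E(h)$. We may enlarge it to $E(h)$ by adding zero multipliers and arbitrary $\alpha_t\in A(\bar a_t'h)$, because this only shrinks $Z_E$. For $E=E(h)$, condition (5) says that $\alpha_t\in A(\bar a_t'h)$, and (6) says that $d_*(-\sum_t\lambda_t\alpha_t,K_E)\le1/s$. This proves the last assertion. □

Let $P^*:=\{h\in P:d(h,C)=\kappa\}$. It is the union of finitely many faces of the polyhedra $P_D$, since $d(\cdot,C)$ is convex.

We also form a finite set $V$. For each $B\subset T_0$ indexing a basis of $\operatorname{span}\{\bar a_t:t\in T_0\}$, and for each choice of signs, $V$ contains one solution of the system $\bar a_t'h=\pm1$, $t\in B$.

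**Theorem 4.1** *Under the Assumptions, and with the convention $1/\infty=0$, the following hold.*

(i) *For any norm,*
$$\frac1\tau=\min_{h\in P^*}\theta(h),\tag{9}$$
*and $\operatorname{clm}\mathcal S(\bar p,\bar x)=(1+R)\kappa$ if and only if $\|\bar c\|_*\le\tau$.*

(ii) *If $\|\cdot\|$ is strictly convex, then $\kappa=\max_{h\in V\cap P}d(h,C)$, and the minimum in (9) is attained on the finite set $V\cap P^*$.*

*Proof* (i) Consider the compact sets
$$X_s:=\{h\in P^*\cap Q:(1+R)h\in H_s\}.$$
By Lemmas 3.1 and 4.1, three statements are equivalent: $M(s)=(1+R)\kappa$; $X_s\ne\emptyset$; and $\theta(h)\le1/s$ for some $h\in P^*$.

Let $\theta_*:=\inf_{P^*}\theta$. The sets $X_s$ with $1/s>\theta_*$ are nonempty and nested. They therefore have a common point, and at that point $\theta=\theta_*$. Consequently $M(s)=(1+R)\kappa$ if and only if $1/s\ge\theta_*$.

(ii) Let $h\in P^*$, and let $G$ be the face of $P_{E(h)}$ having $h$ in its relative interior. The convex function $d(\cdot,C)$ attains its maximum over $G$ at $h$, so it equals $\kappa$ on all of $G$. The face $G$ contains a minimal face of $P_{E(h)}$, and hence a point $v\in V$. Thus $v\in V\cap P^*$.

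Let $y_h,y_v\in C$ be nearest points to $h$ and $v$. Then
$$\kappa=d\big(\tfrac12(h+v),C\big)\le\tfrac12\|(h-y_h)+(v-y_v)\|\le\kappa,$$
and strict convexity gives $h-y_h=v-y_v$.

For $y\in C$ and $D\in\mathcal D$ we have $\sum_{t\in D}\lambda_t^D\bar a_t'y=-e'y=0$. All the terms are nonpositive, so $\bar a_t'y=0$ on $D$. It follows that $\bar a_t'h=\bar a_t'v$ for every $t\in\bigcup_{D\in\mathcal D}D$. The inner minimum in (7) is therefore the same function of $z$ for $h$ and for $v$. Since $E(v)\supset E(h)$, we have $Z_{E(v)}\subset Z_{E(h)}$, and so $\theta(v)\le\theta(h)$. □

*Remark 4.1* By (8) and (9), $\tau\ge1/|e'h|$ for every $h\in P^*$. If $h\in P_D$, then $|e'h|\le\sum_{t\in D}\lambda^D_t$, so this contains the lower estimate of $\tau$ in [5, Remark 5.1]. Theorem 4.1 also characterizes the case $\tau=\infty$: it occurs exactly when $-W(h)$ meets $K_{E(h)}$ for some $h\in P^*$.

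If $\bar x=0$, then $0\in W(h)$ for all $h\in P$, and if $n=1$, then $Z_E=\{0\}$ for all $E$. In both cases $\tau=\infty$. In the remaining Euclidean cases, (7) is a problem in one variable. Put
$$J(\rho):=\{\omega\in[0,\pi]:|(1+R)\rho-R\cos\omega|\le1\},$$
and let $\Omega(h)\subset[0,\pi]$ be the set of angles between $\bar x$ and the nonzero vectors of $Z_{E(h)}$.

**Proposition 4.1** *Let the norm be Euclidean, $n\ge2$ and $\bar x\ne0$. Then, for $h\in P$, with $\max\emptyset=-\infty$,*
$$\theta(h)=\max\Big\{0,\ \max_{\omega\in\Omega(h)}\ \min_{\substack{D\in\mathcal D\\ D\subset E(h)}}\Big(-\sum_{t\in D}\lambda^D_t\cos d\big(\omega,J(\bar a_t'h)\big)\Big)\Big\}.$$
*If $\tau$ is finite, it is obtained from the entries of $\bar p$ and $\bar x$ by finitely many arithmetic operations and square roots.*

*Proof* Every point of $-A(\rho)$ lies on a chord of the unit ball orthogonal to $\bar x$. Hence $-A(\rho)$ is the convex hull of the unit vectors whose angle with $\bar x$ belongs to the interval $J(\rho)$. For a unit vector $z$ at angle $\omega$ with $\bar x$, this gives $\phi(\rho,z)=-\cos d(\omega,J(\rho))$. The formula follows from (7) by positive homogeneity in $z$.

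For the last assertion, choose the points of $V$ rationally in the data. The set $\Omega(h)$ is empty, a closed interval or two points, because the unit vectors of a convex cone form a connected set unless the cone is a line. Each endpoint of $\Omega(h)$ corresponds to a local extremum of $u'z$ on the unit sphere of the span of a face of $Z_{E(h)}$. Its cosine is therefore, up to sign, the norm of the projection of $u$ onto that span.

Between consecutive endpoints of the intervals $J(\bar a_t'h)$, each function under the minimum has the form $k_0+k_1\cos\omega+k_2\sin\omega$. The maximum of their minimum is attained at an endpoint, at a stationary point, or at a crossing of two distinct such functions. All of these are found by solving quadratic equations. Theorem 4.1(ii) concludes the proof. □

*Example 4.1* We revisit [5, Examples 3.1, 6.1 and 6.2], where it was shown that $\sqrt5\le\tau\le2+\sqrt5$. The norm is Euclidean, $e=(1,0)'$, $\bar x=(2,1)'$, and the active rows are
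$$\bar a_1=(-1,1)',\qquad\bar a_2=(-2,-2)',\qquad\bar a_3=(-1,0)'.$$
Here $\mathcal D=\{\{3\},\{1,2\}\}$. The triangle $P_{\{3\}}$ has vertices $(1,2)'$, $(1,-3/2)'$ and $(-3/4,1/4)'$. On $P_{\{1,2\}}$ the norm is at most $\sqrt{10}/4$. Thus $\kappa=\sqrt5$ and $P^*=\{h\}$ with $h=(1,2)'$.

We have $E(h)=\{1,3\}$, $Z_{E(h)}=\mathbb R_+(0,1)'$, $\lambda_3^{\{3\}}=1$ and $A(\bar a_3'h)=A(-1)=\{\bar x/\sqrt5\}$. Hence $\theta(h)=1/\sqrt5$, and $\tau=\sqrt5$.

## 5 Lower Bounds on the Calmness Modulus

The proof of (1) in [5] rescales the perturbation of the objective. To prove (i) below, we also shrink the perturbation of the rows, while the right-hand sides keep their full allowance.

**Theorem 5.1** *Under the Assumptions, the following hold.*

(i) *For $0<s\le\tilde s$,*
$$\frac{1+Rs/\tilde s}{1+R}\,M(s)\le M(\tilde s)\le M(s).$$

(ii) $\tau\ge1/\chi\ge1/\kappa$.

(iii) *If $\mathcal S(\bar p)=\{\bar x\}$, then $M(s)\ge(1+R)\chi\ge(1+R)/\tau$ for all $s>0$.*

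*Proof* (i) The second inequality, proved under uniqueness in [5, Proposition 5.1], follows from $H_{\tilde s}\subset H_s$. For the first, let $(E,\lambda,\alpha)$ be an $s$-certificate for $h$. Put $\sigma:=s/\tilde s$ and
$$\tilde h:=\frac{1+R\sigma}{1+R}\,h=\sigma h+(1-\sigma)\frac{h}{1+R}.$$
Since $|\bar a_t'h|\le1+R$ on $E$, we have
$$|\bar a_t'\tilde h+\sigma\alpha_t'\bar x|\le\sigma|\bar a_t'h+\alpha_t'\bar x|+(1-\sigma)\frac{|\bar a_t'h|}{1+R}\le1\qquad(t\in E).$$
Condition (4) is inherited by $\tilde h$, and (6) holds for $\sigma\alpha$ with $\tilde s$ in place of $s$. Thus $(E,\lambda,\sigma\alpha)$ is an $\tilde s$-certificate for $\tilde h$, and Lemma 3.1 applies.

(ii) This follows from (8) and (9).

(iii) Choose $D\in\mathcal D$ and $h\in P_D$ with $|e'h|=\chi$, and put $w:=(e'h)u$. Since $C=\{0\}$, the polyhedron
$$\{v:\bar a_t'v\le1\ \ (t\in T_0),\ \ \bar a_t'v=\bar a_t'h\ \ (t\in D)\}\subset P_D$$
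is bounded. Let $v$ minimize $w'v$ on it. Then $e'v=e'h$, and so $w=(e'v)u\in W(v)$. The optimality conditions for $v$ give
$$-w\in\operatorname{cone}\{\bar a_t:t\in T_0,\ \bar a_t'v=1\}+\operatorname{span}\{\bar a_t:t\in D\}.$$
This cone is contained in $K_{E(v)}$, because the positivity of $\lambda^D$ implies $-\bar a_t\in K_D$ for $t\in D$. Hence $\theta(v)=0$ by (8), and $(1+R)v\in H_s$ for every $s$. Finally, $\|v\|\ge|e'v|=\chi$, and $\chi\ge1/\tau$ by (ii). □

**Corollary 5.1** *If $\|\bar c\|_*>\tau$, then*
$$\operatorname{clm}\mathcal S(\bar p,\bar x)\ge\kappa\Big(1+\frac{\|\bar x\|\,\tau}{\|\bar c\|_*}\Big).$$
*If, in addition, $\mathcal S(\bar p)=\{\bar x\}$, then*
$$\operatorname{clm}\mathcal S(\bar p,\bar x)\ge\max\Big\{\kappa\Big(1+\frac{\|\bar x\|\,\tau}{\|\bar c\|_*}\Big),\ \frac{1+\|\bar x\|}{\tau}\Big\}.$$

*Proof* Apply Theorem 5.1(i) with $s=\tau$ and $\tilde s=\|\bar c\|_*$, noting that $M(\tau)=(1+R)\kappa$. Then use Theorem 5.1(iii). □

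*Example 5.1* Uniqueness is needed in Theorem 5.1(iii). In the Euclidean plane, minimize $sx_1$ subject to $-x_1\le0$, and take $\bar x=(0,R)'$ with $R>0$. Writing the single vector of a certificate as $(\alpha_1,\alpha_2)'$, conditions (5) and (6) read $|R\alpha_2-h_1|\le1$ and $|\alpha_2|\le1/s$. Thus $\kappa=\tau=1$ and $M(s)=1+R\min\{1,1/s\}$. Equality holds in (2), while $M(s)<(1+R)/\tau$ for $s>1$.

## 6 Optimality of the Bounds

In this section we fix the norm and a point $\bar x\ne0$, and let the problem vary, with any finite number of constraints. We consider functions $\Psi:\,]0,\infty[\,\to\,]0,\infty[$ satisfying

**(C1)** $\quad\dfrac{1+Rs/\tilde s}{1+R}\,\Psi(s)\le\Psi(\tilde s)\le\Psi(s)\quad$ for $0<s\le\tilde s$.

Such a function is continuous and has a finite limit $\Psi(0+)$. Put
$$\kappa_\Psi:=\frac{\Psi(0+)}{1+R},\qquad\tau_\Psi:=\sup\{s:\Psi(s)=\Psi(0+)\},$$
with $\sup\emptyset=0$. We consider two further conditions, the second of which implies the first:

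**(C2)** $\quad\tau_\Psi\,\kappa_\Psi\ge1$;

**(C3)** $\quad\tau_\Psi\,\Psi(s)\ge1+R\quad$ for all $s>0$.

**Theorem 6.1** *Let $n\ge4$, $\bar x\neq0$ and $\Psi:\,]0,\infty[\,\to\,]0,\infty[$.*

(i) *$\Psi$ is a pointwise limit of profiles at $\bar x$ of problems satisfying the Assumptions if and only if (C1) and (C2) hold.*

(ii) *$\Psi$ is a pointwise limit of profiles of such problems having $\bar x$ as their only solution if and only if (C1) and (C3) hold.*

*In both cases the problems can be chosen so that their constants satisfy $\kappa_r\to\kappa_\Psi$ and $\tau_r\to\tau_\Psi$.*

The proof rests on the following construction. We speak of *Case I* when $\Psi$ satisfies (C1) and (C2). We speak of *Case II* when it satisfies (C1) and (C3) and a unique solution is required.

**Proposition 6.1** *Let $\Psi$ be as in Case I or Case II, and let $\delta>0$. Take $s_1<\dots<s_k$, where $s_1=\tau_\Psi$ if $\tau_\Psi<\infty$ and $s_1>1/\kappa_\Psi$ otherwise. Suppose that $n\ge4$, or that $n\ge2$ and $k=1$. Then there are problems, indexed by all large $L$, which satisfy the Assumptions, have $\bar x$ as their only solution in Case II, and are such that:*

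(a) *$M_L(s_j)\ge(1-\delta)\Psi(s_j)$ for $j=1,\dots,k$;*

(b) *$\limsup_{L\to\infty}M_L(s)\le(1+\delta)\Psi(s)$ for every $s>0$;*

(c) *$\chi_L\to1/s_1$.*

*Proof* **Step 1: the geometry.** Put $\bar z:=\bar x/R$. Choose $e$ with $\|e\|_*=1$ and $e'\bar z=0$, and then $f$ with $\|f\|=e'f=1$. The convex function $N(\zeta):=\|f+\zeta\bar z\|$ has its minimum value $1$ at $0$, so it is nondecreasing on $[0,\infty[$. It is also unbounded there.

The numbers $N_j:=s_j\Psi(s_j)/(1+R)$ are strictly increasing by (C1), and $N_1\ge1$ by (C2). Choose $0\le\zeta_1<\dots<\zeta_k$ with $N(\zeta_j)=N_j$. In Case II we have
$$(1+R)/s_1\le\Psi(s)\quad\text{for all }s>0,\qquad\text{and}\qquad\zeta_1>0.\tag{10}$$
For $\tau_\Psi=\infty$ this follows from the choice of $s_1$. For $\tau_\Psi<\infty$ it follows from (C3) and from $\Psi(s_1)>\Psi(s)$ for $s>s_1$, which gives $N_1>1$.

Let $X$ be a complement of $\mathbb R\bar z$ in $e^\perp$. We need an $(n-2)$-dimensional polytope $Y\subset\{y\in X:\|y\|\le\delta\}$, an affine function $\ell$ with $\ell\ge\zeta_1$ on $Y$, points $y^j\in Y$, and linear forms $w_j$ on $X$ such that, for $j=1,\dots,k$:

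- **(Y1)** $y^j$ minimizes $w_j$ on $Y$, and $\ell(y^j)=\zeta_j$;
- **(Y2)** if $y$ minimizes on $Y$ a convex combination of $w_1,\dots,w_j$, then $\ell(y)\le\zeta_j$.

If $k=1$, take any such polytope, $\ell\equiv\zeta_1$ and $w_1=0$.

If $n\ge4$, extend the increasing sequence to $\zeta_1<\dots<\zeta_{k+n}$, and use coordinates in a basis of $X$ consisting of sufficiently short vectors. Let $Y$ be the convex hull of the points $y^i:=(\zeta_i,\zeta_i^2,\dots,\zeta_i^{n-2})$, $i\le k+n$. Put $\ell(y):=y_1$ and $w_j'y:=y_2-2\zeta_jy_1$. A convex combination of $w_1,\dots,w_j$ takes the value $(\zeta_i-\bar\zeta)^2-\bar\zeta^2$ at $y^i$, where $\bar\zeta\le\zeta_j$ is the same combination of $\zeta_1,\dots,\zeta_j$. This gives (Y1) and (Y2).

Extend $w_j$ to $\mathbb R^n$ by $w_j'\bar z:=0$ and $w_j'f:=-w_j'y^j$. Define
$$\Gamma:=\{f+y+\zeta\bar z: y\in Y,\ 0\le\zeta\le\ell(y)\},\qquad F:=\begin{cases}\operatorname{cone}\Gamma-\mathbb R_+\bar z&\text{in Case I},\\ \operatorname{cone}\Gamma&\text{in Case II}.\end{cases}$$
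The polyhedral cone $F$ has nonempty interior, and each $w_j$ is nonnegative on it. Describe it by its facets, $F=\{h:g_i'h\le0,\ i\in I\}$, with $I$ disjoint from $\{1,\dots,k\}$. Then $g_i'\bar z\ge0$ for all $i$, with one exception in Case II: the facet $\zeta=0$, which we call the *floor*.

**Step 2: the problems, and the proof of (a).** Take the objective $e$, the rows
$$\bar a_i:=Lg_i\quad(i\in I),\qquad\bar a_j:=-s_je+L^{-j}w_j\quad(j=1,\dots,k),$$
and the right-hand sides $\bar b_t:=\bar a_t'\bar x$. We have $\bar a_j'\bar z=0$, and for large $L$ the form $\bar a_j$ is negative on $\Gamma$. Hence the feasible set is $\bar x+F$, its interior points are Slater points, and $\bar x$ is optimal. The cone $C$ is $-\mathbb R_+\bar z$ in Case I and $\{0\}$ in Case II.

Let $h^j:=f+y^j+\zeta_j\bar z\in\Gamma$. It minimizes $w_j$ on $F$, with value $0$. So $-w_j$ is a nonnegative combination of the $g_i$ that vanish at $h^j$, and therefore
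$$E:=\{j\}\cup\{i\in I:g_i'h^j=0\}\in\mathcal E.$$
Since $\bar a_j'h^j=-s_j$, we have $h^j/s_j\in P_E$. In particular, $\chi_L\ge1/s_1$. By (8), $\theta(h^j/s_j)\le1/s_j$, and Lemmas 3.1 and 4.1 give
$$M_L(s_j)\ge\frac{1+R}{s_j}\,d(h^j,C)\ge\frac{1+R}{s_j}(N_j-\delta)\ge(1-\delta)\Psi(s_j).$$

**Step 3: limits of displacements, and the proof of (c).** It suffices to prove the upper estimates in (b) and (c) along a subsequence of an arbitrary sequence $L\to\infty$. We pass to subsequences without further mention. Let $h^L\in(1+R)P_E$ and $\lambda^L\in\Lambda_E$, where both sets refer to the $L$-th problem and $E$ does not depend on $L$.

We have $g_i'h^L\le(1+R)/L$ on $I$, and $|g_i'h^L|\le(1+R)/L$ on $E\cap I$. By Hoffman's lemma, there are $v^L\in F$ with $g_i'v^L=0$ on $E\cap I$ and $\|h^L-v^L\|\to0$.

If $e'v^L=0$ along a subsequence, then $v^L\in C$, and both $d(h^L,C)$ and $e'h^L$ tend to zero. We may thus assume that $v^L=\xi_Lq^L$, where
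$$\xi_L>0,\qquad q^L=f+\tilde y_L+\tilde\zeta_L\bar z,\qquad\tilde y_L\in Y,\qquad\tilde\zeta_L\le\ell(\tilde y_L).$$
The condition $\lambda^L\in\Lambda_E$ reads
$$\Big(1-\sum_{j=1}^k\lambda_j^Ls_j\Big)e+\sum_{j=1}^k\lambda_j^LL^{-j}w_j+L\sum_{i\in E\cap I}\lambda_i^Lg_i=0.\tag{11}$$
Multiplying by $q^L$ gives $\sum_j\lambda_j^L(s_j-L^{-j}w_j'q^L)=1$, and the numbers $w_j'q^L$ are bounded. So we may assume that $\lambda_j^L\to\lambda_j$, with $\sum_j\lambda_js_j=1$. The last term of (11) then tends to zero. Multiplying it by an interior point of $F$ shows that $\lambda_i^L\to0$ for $i\in I$.

Let $j_0$ be the least index with $\lambda_{j_0}>0$. Multiplying (11) by $q-q^L$, for $q\in\Gamma$, gives
$$\sum_j\lambda_j^LL^{-j}w_j'(q-q^L)=-L\sum_{i\in E\cap I}\lambda_i^Lg_i'q\ge0 .$$
Thus $\tilde y_L$ minimizes $\sum_j\lambda^L_jL^{-j}w_j$ on $Y$. After normalizing the weights to have sum one, those with $j>j_0$ tend to zero. Every cluster point of $(\tilde y_L)$ therefore minimizes a convex combination of $w_1,\dots,w_{j_0}$. By (Y2), $\limsup\tilde\zeta_L\le\zeta_{j_0}$. In both cases $d(q^L,C)\le N(\max\{\tilde\zeta_L,0\})+\delta$, so
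$$\limsup d(q^L,C)\le(1+\delta)N_{j_0}.\tag{12}$$

For $j=1,\dots,k$ we have
$$-\bar a_j'h^L=\xi_L(s_j+o(1))+o(1).\tag{13}$$
Since $j_0\in E$, the left-hand side is at most $1+R$ for $j=j_0$. So we may assume that
$$\xi_L\to\xi,\qquad 0\le\xi\le(1+R)/s_{j_0}\le(1+R)/s_1.\tag{14}$$
Then $e'h^L\to\xi$. Choosing $h^L$ with $|e'h^L|=(1+R)\chi_L$ proves (c).

**Step 4: the proof of (b).** Fix $s>0$. Apply Step 3 to vectors $h^L$ with $d(h^L,C)=M_L(s)$ and with $s$-certificates $(E,\lambda^L,\alpha^L)$.

Suppose first that $E$ contains the floor. Then we are in Case II and $\tilde\zeta_L=0$. By (14) and (10),
$$\limsup M_L(s)\le(1+\delta)(1+R)/s_1\le(1+\delta)\Psi(s).$$

Otherwise $\bar z\in Z_E$. By (5), $-\bar a_j'h^L\le1+R(\alpha_j^L)'\bar z$ for $j\in E\setminus I$. By (6),
$$\sum_{j\in E\setminus I}\lambda_j^L(\alpha_j^L)'\bar z\le\frac1s+\sum_{i\in E\cap I}\lambda_i^L=\frac1s+o(1).$$
Multiply the former inequalities by $\lambda_j^L$, add them, and pass to the limit using (13). Since $\sum_j\lambda_js_j=1$, we obtain
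$$\xi\le\sum_j\lambda_j+\frac Rs\le\frac1{s_{j_0}}+\frac Rs .$$
Together with (12), (14) and (C1), this yields
$$\limsup M_L(s)\le(1+\delta)\,\Psi(s_{j_0})\,\frac{1+R\min\{1,s_{j_0}/s\}}{1+R}\le(1+\delta)\Psi(s).\qquad\square$$

*Proof of Theorem 6.1* Suppose that profiles $M_r$ converge pointwise to $\Psi$. Then (C1) follows from Theorem 5.1(i). By (2), the numbers $\kappa_r\le M_r(1)$ are bounded. Hence $\tau_r\ge1/\kappa_r\ge s_0$ for some $s_0>0$, and $M_r=(1+R)\kappa_r$ on $]0,s_0]$. It follows that
$$\kappa_r\to\kappa_\Psi\qquad\text{and}\qquad\limsup\tau_r\le\tau_\Psi.\tag{15}$$
For the second relation, note that $s<\limsup\tau_r$ implies $M_r(s)=(1+R)\kappa_r$ along a subsequence. Theorem 5.1(ii) now gives (C2), and under uniqueness Theorem 5.1(iii) gives (C3). This part of the argument is valid in every dimension.

Conversely, apply Proposition 6.1 with $\delta=1/r$. If $\tau_\Psi<\infty$, use the points $\tau_\Psi+i2^{-r}$, $0\le i\le4^r$. If $\tau_\Psi=\infty$, use the single point $r+1/\kappa_\Psi$. Fix an enumeration of the positive rationals. Choose $L$ so large that $M_L\le(1+2/r)\Psi$ at the first $r$ of them and $|1/\chi_L-s_1|\le1/r$.

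The resulting profiles $M_r$ are nonincreasing and $\Psi$ is continuous. The choice of $L$ therefore gives $\limsup M_r\le\Psi$ everywhere, and (a) gives $\liminf M_r\ge\Psi$ everywhere. Finally, $\tau_r\ge1/\chi_r\to\tau_\Psi$, and (15) completes the proof. □

**Corollary 6.1** *Let $n\ge2$, $\bar x\ne0$ and $\kappa_0,\tau_0\in\,]0,\infty[$. Put $\Psi_0(s):=\kappa_0(1+R\min\{1,\tau_0/s\})$.*

(i) *If $\kappa_0\tau_0\ge1$, there are problems satisfying the Assumptions with $\kappa_r\to\kappa_0$, $\tau_r\to\tau_0$ and $M_r\to\Psi_0$ pointwise.*

(ii) *If $\kappa_0\tau_0>1$, there are such problems having $\bar x$ as their only solution, with $\kappa_r\to\kappa_0$, $\tau_r\to\tau_0$ and $M_r\to\max\{\Psi_0,(1+R)/\tau_0\}$ pointwise.*

*Consequently, in neither class of problems can the corresponding bound of Corollary 5.1 be improved by a continuous function of $(\kappa,\tau,\|\bar c\|_*)$.*

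*Proof* For $\sigma,\mu\in[0,1]$ we have
$$(1+R)(1+R\sigma\mu)-(1+R\sigma)(1+R\mu)=R(1-\sigma)(1-\mu)\ge0.$$
Take $\sigma=s/\tilde s$ and $\mu=\min\{1,\tau_0/s\}$. Since $\min\{1,\tau_0/\tilde s\}\ge\sigma\mu$, the function $\Psi_0$ satisfies (C1), and so does its maximum with a constant. The limit function $\Psi$ in (i) or (ii) has $\kappa_\Psi=\kappa_0$ and $\tau_\Psi=\tau_0$, and it satisfies (C2) or (C3), respectively.

Apply Proposition 6.1 with $k=1$ and $s_1=\tau_0$, choosing $\delta$ and $L$ as in the previous proof. We obtain
$$\limsup M_r\le\Psi,\qquad M_r(\tau_0)\to(1+R)\kappa_0,\qquad\chi_r\to1/\tau_0.$$
Theorem 5.1(i) gives $\liminf M_r\ge\Psi_0$. In case (ii), Theorem 5.1(iii) also gives $\liminf M_r\ge(1+R)/\tau_0$. Hence $M_r\to\Psi$, and the constants converge by (15) and Theorem 5.1(ii).

It remains to check that (i) and (ii) cover all pairs $(\kappa,\tau)$ with $\tau<\infty$ that can occur. We always have $\kappa\tau\ge1$. Under uniqueness, $(1+R)\kappa>M(s)\ge(1+R)/\tau$ for $s>\tau$, so $\kappa\tau>1$. □

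## 7 Conclusions

For linear programs with a Slater point and a nonzero objective, the threshold theorem of [5] holds at every optimal solution, and Theorem 4.1 expresses the threshold through the nominal data. Beyond the threshold, Corollary 5.1 strictly improves the lower bound of [5]. Corollary 6.1 shows that the new bounds are optimal among continuous bounds in the same quantities, for $n\ge2$ and $\bar x\ne0$. For $n\ge4$ and $\bar x\ne0$, Theorem 6.1 describes the pointwise closure of the set of profiles, and shows that uniqueness of the solution adds exactly the restriction (C3).

We have not determined this closure in dimensions two and three. The reduction of (9) to finitely many convex programs is proved only for strictly convex norms, and the number of programs may grow exponentially with the dimension.
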